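# GROUPING BIAS IN TWO-STEP QUANTILE SMOOTHING: OVERLAPPING WINDOWS GAIN UP TO TWO ORDERS OVER BINNING, AND NO MORE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two-step quantile smoothing first replaces $n$ observations by the sample quantiles of windows of $k$ neighbours. We ask how much of the resulting grouping bias any second step can remove when the error law is unknown. Assume independent responses at equally spaced points, a conditional distribution function of Hölder smoothness $s\ge2$ with density bounded below, and $n^{1/2}\le k=o(n/\log n)$. At an interior point, the minimax root mean square error has order $n^{-s/(2s+1)}+(k/n)^2$ for disjoint bins, and order $n^{-s/(2s+1)}+(k/n)^{\min(s,4)}$ for windows advanced one point at a time. The gain comes from the pattern of rises, falls and pauses of the running quantile, combined with Simpson's rule. The exponent four cannot be improved, even for a straight line with smooth i.i.d. errors.

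*Key words and phrases:* Binning, broken sample, grouping bias, k-NN method, minimax rate, regression quantile, running quantile, Simpson's rule.

## 1. Introduction

Reference centile curves are often built in two steps. Healy, Rasbash and Yang (1988) slide a window of $k$ consecutive observations along the covariate, record a sample quantile at each position, and smooth the results. Yu (1999) takes a local linear fit as the second step and arrives at an asymptotic mean square error free of $k$. He also stresses that this overlapping scheme, the HRY rule, differs from ordinary binning.

Both schemes pool observations with different distributions. Suppose that $Y_j=bx_j+\epsilon_j$ with $x_j=j/n$, and write $w=k/n$ for the window width. Let the errors have $p$-quantile zero and a smooth density $f$, positive at zero. By Taylor expansion, the $p$-quantile of the pooled distribution misses the line by

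$$-\frac{b^2f'(0)}{24f(0)}\,w^2+o(w^2).$$

This grouping bias is a constant shift, so smoothing of any order leaves it in place. It is the counterpart for quantiles of the variance inflation described by Healy (1962). Terms of this kind occur in the k-NN expansion of Bhattacharya and Gangopadhyay (1990) and in local constant fitting (Yu and Jones (1997)). With the raw data they are avoided by local polynomial quantile regression (Chaudhuri (1991), Guerre and Sabbah (2012)).

Can the bias be removed from the output of the first step alone, and does overlap help? Under the conditions of Section 3, we find that with disjoint bins no second step improves on order $w^2$. With the HRY rule and four derivatives, an explicit nonlinear second step reaches order $w^4$. No second step does better, however many derivatives are assumed. For a straight line, root-$n$ estimation therefore survives exactly up to $k\asymp n^{3/4}$ under binning and $k\asymp n^{7/8}$ under the HRY rule.

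We know of no earlier minimax theory in which the running quantiles are the only data. Brown, Cai and Zhou (2008) obtain optimal rates from binned medians, using bins of about $n^{1/4}$ points, for which grouping bias is negligible. Arias-Castro and Donoho (2009) study particular one- and two-stage median filters near edges. Comparisons of sliding with disjoint blocks, such as Christensen, Oomen and Podolskij (2010) and Drees and Neblung (2021), concern the constant in an asymptotic variance. Here overlap changes the attainable rate.

Our lower bounds for running quantiles borrow an idea from the broken sample problem (Bai and Hsing (2005), Jiao, Wu and Xu (2025)): weak dependence cannot be detected once the pairing of two variables is lost. The added difficulty is that a running quantile loses the pairing only within a random region determined by the data.

Section 2 constructs the second step. Section 3 states and proves the minimax rates, and Section 4 draws the consequences for the choice of $k$.

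## 2. The Method

Let $Y_1,\dots,Y_n$ be independent, where $Y_j$ has continuous distribution function $F_j=F(\cdot|x_j)$ and $x_j=j/n$. Write $f(y|x)$ for the density and $q(x)$ for the $p$-quantile. The target is $q(x_0)$, with $p,x_0\in(0,1)$ fixed.

Put $W_i=\{i,\dots,i+k-1\}$ and $r=\lfloor kp\rfloor$, and let $\eta_i$ be the $r$th smallest of the $Y_j$, $j\in W_i$. The HRY rule retains the whole *path* $\eta_1,\dots,\eta_{n-k+1}$. Binning retains $\eta_1,\eta_{k+1},\eta_{2k+1},\dots$.

Define the pooled quantile $M(t)$ by

$$\frac1w\int_{t-w/2}^{t+w/2}F(M(t)|x)\,dx=p, \tag{1}$$

and denote the values of the integrand at the two ends by

$$\alpha(t)=F(M(t)|t+w/2),\qquad \beta(t)=F(M(t)|t-w/2).$$

Simpson's rule applied to (1) suggests

$$q(x_0)\approx M(x_0)+\frac{\Gamma}{f_0},\qquad \Gamma=\frac{\alpha(x_0)+\beta(x_0)-2p}{4},\quad f_0=f(q(x_0)|x_0). \tag{2}$$

We estimate the terms of (2) from the path. Put $t_i=x_i+w/2$. In passing from $\eta_i$ to $\eta_{i+1}$, the window loses $Y_i$ and gains $Y_{i+k}$. Unless $Y_i=\eta_i$, we have almost surely

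$$D_i:=\operatorname{sign}(\eta_{i+1}-\eta_i)=1\{Y_i\le\eta_i\}-1\{Y_{i+k}\le\eta_i\}. \tag{3}$$

The mean of $D_i$ gives only $\beta-\alpha$. However, $Y_i$ was already compared with the running quantile when it entered, $k$ steps earlier, and that comparison serves as an instrumental variable. Set

$$Z_i=D_{i-k-1}-D_{i-k},\qquad A_i=D_iZ_i,\qquad B_i=-1\{D_i=-1\}Z_i .$$

The term $D_{i-k-1}$ only centres $Z_i$. We show below that $EB_i\approx\alpha(t_i)EA_i$.

For a degree $d$ and bandwidth $h$, let $U_i$ be the vector with entries $\{(t_i-t)/h\}^l$, $0\le l\le d$. Let $\hat\alpha(t)$ be the first coordinate of the solution $\theta$ of

$$\sum_{|t_i-t|\le h}U_i(B_i-A_iU_i^T\theta)=0. \tag{4}$$

Define $\hat\beta(t)$ by reversing time, that is, by using in (4)

$$A_i'=-D_iZ_i',\qquad B_i'=-1\{D_i=1\}Z_i',\qquad Z_i'=D_{i+k}-D_{i+k+1}.$$

Define $\hat M(t)$ by using $1$ and $\bar\eta_i$ in place of $A_i$ and $B_i$. A bar over an order statistic denotes truncation to $[-1,1]$. Each of the three estimates is also truncated to $[-1,1]$, and is set to zero if (4) is singular.

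It remains to estimate $f_0$. For $\nu=\pm\frac12,\pm\frac32$, put $\xi_\nu=x_0+\nu w$ and

$$u_\nu=M(\xi_\nu+w/2)-M(\xi_\nu-w/2),\qquad v_\nu=\beta(\xi_\nu+w/2)-\alpha(\xi_\nu-w/2).$$

Then $v_\nu$ is the increment of $F(\cdot|\xi_\nu)$ over an interval of signed length $u_\nu$. Let hats denote plug-in estimates. With $\lambda$ and $L$ the density bounds of Section 3, choose $\hat f_0\in[\lambda,L]$ and $\hat f_1\in[-1,1]$ to minimize

$$\sum_\nu\{\hat v_\nu-\hat u_\nu(\hat f_0+\hat f_1\nu)\}^2 .$$

The final estimator is

$$\hat q=\hat M(x_0)+\hat\Gamma/\hat f_0. \tag{5}$$

When the curve is nearly flat, $\hat f_0$ may be poor. The proof shows that $\Gamma$ is then small enough to compensate.

## 3. The Model and Minimax Mean Square Error

Fix $s\ge2$, $L\ge2$ and $0<\lambda\le\min(p,1-p)/4$. Put $d=\lceil s\rceil-1$ and $\sigma=\min(s,4)$. Let $\mathcal F_s$ consist of the models with $|q|\le1/2$ that satisfy the following on $[-1,1]\times[0,1]$.

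(a) The partial derivatives of $F(y|x)$ of order at most $d$ are bounded by $L$. Those of order $d$ are Hölder continuous with exponent $s-d$ and constant $L$.

(b) $f(y|x)\ge\lambda$.

Let $\mathcal L_s\subset\mathcal F_s$ be the subclass in which $Y_j=bx_j+\epsilon_j$ with i.i.d. errors, both $b$ and the error law being unknown. For a class $\mathcal C$, put

$$R_{\rm run}(\mathcal C)=\inf_{\tilde q}\sup_{F\in\mathcal C}\big[E\{\tilde q-q(x_0)\}^2\big]^{1/2},$$

where $\tilde q$ ranges over all measurable functions of the path. Define $R_{\rm bin}$ in the same way for the binned quantiles.

**Theorem 1.** *If $n^{1/2}\le k=o(n/\log n)$, then*

$$R_{\rm run}(\mathcal F_s)\asymp n^{-s/(2s+1)}+(k/n)^{\min(s,4)},\qquad R_{\rm bin}(\mathcal F_s)\asymp n^{-s/(2s+1)}+(k/n)^2 .$$

*The first rate is attained by* (5) *with $h=n^{-1/(2s+1)}$.*

**Theorem 2.** *For the same range of $k$ and every $s\ge4$,*

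$$R_{\rm run}(\mathcal L_s)\asymp n^{-1/2}+(k/n)^4,\qquad R_{\rm bin}(\mathcal L_s)\asymp n^{-1/2}+(k/n)^2 .$$

*The first rate is attained by* (5) *with $h=\min(x_0,1-x_0)/2$.*

The two theorems are proved together. Throughout, $n$ is large, and constants depend only on $p,x_0,s,\lambda,L$.

### 3.1. Proof of the upper bounds

The value $M(t)$ lies between the extremes of $q$ on the window, so $|M|\le1/2$. By the implicit function theorem applied to (1), $M$ has Hölder smoothness $s$ uniformly in $w$. So do $\alpha$, $\beta$ and $q$.

**Lemma 1.** *Obtain $W$ from $W_i$ by deleting at most four indices. Let $\zeta_l$ be the $l$th smallest of the $Y_j$, $j\in W$, and put $\mu=M(t_i)$. For $|l-r|\le4$:*

(i) *$P(|\zeta_l-\mu|>v)\le Ce^{-ckv^2}$ for $0<v\le1/2$, and hence $E(\bar\zeta_l-\mu)^2\le C/k$;*

(ii) *$E(\bar\zeta_{l+1}-\bar\zeta_l)\le C/k$;*

(iii) *$\zeta_{r-4}\le\eta_i\le\zeta_r$, and $P(\zeta_{r-4}\le Y_j\le\zeta_r)\le C/k$ for $j\notin W$;*

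(iv) *$|E\bar\zeta_l-\mu|\le C/k$.*

**Proof.** Since $\sum_{W}F_j(\mu)=kp+O(1)$, part (i) follows from (b) and Hoeffding's inequality.

Let $N(y)$ count the $j\in W$ with $Y_j\le y$, and let $N^{-j}(y)$ omit index $j$. For $|y|<1$,

$$\frac{d}{dy}P\{N(y)>l\}=\sum_{j\in W}f(y|x_j)P\{N^{-j}(y)=l\}\ge\lambda(|W|-l)P\{N(y)=l\}.$$

The integral of $P\{N(y)=l\}$ over $[-1,1]$ is $E(\bar\zeta_{l+1}-\bar\zeta_l)$, which proves (ii). Part (iii) follows from (i) and (ii), because $Y_j$ is independent of the $\zeta_l$ and has bounded density on $[-1,1]$.

Deleting one index at a time and using (i)–(iii),

$$r=\sum_{j\in W_i}P(Y_j\le\eta_i)=\sum_{j\in W_i}EF_j(\bar\eta_i)+O(1).$$

Expansion about $\mu$, with (i), gives $E\bar\eta_i-\mu=O(1/k)$. Now (ii) and (iii) give (iv). ∎

**Lemma 2.** (i) *Uniformly, $EA_i=p(1-p)+o(1)$ and $E\{B_i-\alpha(t_i)A_i\}=O(1/k)$. The same holds for $A_i',B_i',\beta$.*

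(ii) *Let $X_i$ be one of the sequences $\bar\eta_i,A_i,B_i,A_i',B_i'$. For constants $|e_i|\le1$ and a sum over $n'$ consecutive indices, $\operatorname{Var}(\sum e_iX_i)\le Cn'$.*

**Proof.** (i) The comparisons (3) behind $A_i$ and $B_i$ involve the five observations with indices $i-k-1$, $i-k$, $i-1$, $i$ and $i+k$. Let $\zeta$ and $\zeta'$ be the $r$th order statistics on $\{i+1,\dots,i+k-1\}$ and $\{i-k+1,\dots,i-2\}$. They are independent of these five observations. By Lemma 1, outside an event of probability $O(1/k)$, we may use (3) with threshold $\bar\zeta$ in $D_i$ and threshold $\bar\zeta'$ in both terms of $Z_i$.

Make this replacement and condition on $(\bar\zeta,\bar\zeta')=(y,y')$. Then $Z_i$ has mean $O(1/n)$, is independent of $Y_{i+k}$, and involves $Y_i$ only through the summand $1\{Y_i\le y'\}$. Up to $O(1/n)$, the conditional means of $A_i$ and $B_i$ are therefore

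$$\Lambda(y,y')=F_i(y\wedge y')-F_i(y)F_i(y')\qquad\text{and}\qquad F_{i+k}(y)\Lambda(y,y').$$

The function $\Lambda$ is Lipschitz, and its value $\Lambda_0$ at $(M(t_i),M(t_{i-k}))$ is $p(1-p)+O(w)$. This gives the first claim. Since $\alpha(t_i)=F_{i+k}(M(t_i))$, Lemma 1(i) and (iv) give

$$E\big[\{F_{i+k}(\bar\zeta)-\alpha(t_i)\}\Lambda(\bar\zeta,\bar\zeta')\big]=\Lambda_0E\{F_{i+k}(\bar\zeta)-\alpha(t_i)\}+O(1/k)=O(1/k).$$

The argument for $\beta$ exchanges the roles of $Y_i$ and $Y_{i+k}$.

(ii) Each sequence is $(2k+1)$-dependent, so it suffices to take $n'\le k$. For $\bar\eta_i$ the variance is then at most $Cn'^2/k\le Cn'$.

For the other sequences, let $D_j^0$ be the right side of (3) with threshold $M(t_j)$. If $D^0$ replaces $D$, each summand depends on five observations and each observation occurs in at most five summands. The variance is then $O(n')$.

If $D_j\ne D_j^0$, then $Y_j$ or $Y_{j+k}$ lies in the closed interval between $\eta_j$ and $M(t_j)$. For $0<|j-l|<k$, delete the four distinct indices $j,j+k,l,l+k$ from $W_j$ and $W_l$. Let $\Delta$ be the largest distance of $\zeta_{r-4}$ or $\zeta_r$ from the corresponding $\mu$ in the two reduced windows. It is independent of the four deleted observations, so

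$$P(D_j\ne D_j^0,\ D_l\ne D_l^0)\le CE(\Delta\wedge\tfrac12)^2\le C/k .$$

The number of discrepancies among $n'$ consecutive indices thus has second moment at most $n'+Cn'^2/k\le Cn'$. The effect of the replacement is bounded by a constant times the sum of three such numbers. ∎

**Accuracy of the local fits.** Put $\delta_n=n^{-s/(2s+1)}$ for $\mathcal F_s$ and $\delta_n=n^{-1/2}$ for $\mathcal L_s$. Let $\theta_0$ be the vector of scaled Taylor coefficients of $\alpha$ at $t$, where $|t-x_0|\le2w$. By Lemma 2,

$$(nh)^{-1}\sum U_i(B_i-A_iU_i^T\theta_0)$$

has mean $O(h^s+1/k)$ and covariance $O(1/(nh))$. The matrix $(nh)^{-1}\sum A_iU_iU_i^T$ has a uniformly positive definite mean. By Chebyshev's inequality, its inverse is bounded outside an event of probability $O(1/(nh))$.

Hence $\hat\alpha(t)$ has root mean square error $O(h^s+1/k+(nh)^{-1/2})$, and so do $\hat\beta(t)$ and $\hat M(t)$. In $\mathcal L_s$ the term $h^s$ is absent, since $M$ is linear and $\alpha,\beta$ are constant. If $\delta$ is the largest absolute error among the finitely many local fits used in (5), then $E\delta^2\le C\delta_n^2$.

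**Accuracy of the correction.** Put $g(x)=F(M(x_0)|x)-p$. It has mean zero on the window centred at $x_0$. The midpoint and trapezoidal rules give $M(x_0)-q(x_0)=O(w^2)$ and $\Gamma=O(w^2)$. The first bound holds equally at other points. Simpson's rule is exact for cubics, so $g(x_0)=-\Gamma+O(w^\sigma)$. Therefore

$$q(x_0)=M(x_0)+\Gamma/f_0+O(w^\sigma). \tag{6}$$

Let $u=\max_\nu|u_\nu|$. By (1), the mean of $g$ is $O(u)$ on each of the five windows centred at $x_0+jw$, $|j|\le2$. On their union, $g$ is within $O(w^\sigma)$ of a cubic. A cubic with zero mean on four adjacent intervals vanishes. Equivalence of norms, after rescaling, gives $|g|\le C(u+w^\sigma)$ there, and so

$$|\Gamma|\le C\{\min(u,w^2)+w^\sigma\}. \tag{7}$$

Next, $v_\nu$ equals $u_\nu$ times the average of $f(\cdot|\xi_\nu)$ over an interval of length $O(w)$ with midpoint $q(\xi_\nu)+O(w^2)$. Thus

$$v_\nu=u_\nu\{f_0+f_1\nu+O(w^{\sigma-2})\}.$$

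Here $f_1$ is $w$ times the derivative of $f(q(x)|x)$ at $x_0$ if $s>2$, and $f_1=0$ if $s=2$. The pair $(f_0,f_1)$ is feasible in the least squares problem. So the bounded linear function $\ell(\nu)=\hat f_0-f_0+(\hat f_1-f_1)\nu$ satisfies

$$|\hat u_\nu\ell(\nu)|\le C(\delta+uw^{\sigma-2}).$$

Taylor expansion of $M$ gives $u_\nu=\Pi(\nu)+O(w^\sigma)$ for a polynomial $\Pi$ of degree at most two. The product $\Pi\ell$ cannot vanish at all four values of $\nu$ unless one factor is identically zero. By compactness,

$$|\ell(0)|\max_\nu|\Pi(\nu)|\le C\max_\nu|\Pi(\nu)\ell(\nu)|.$$

It follows that $u|\hat f_0-f_0|\le C(\delta+w^\sigma+uw^{\sigma-2})$. With (7), this gives $|\Gamma||\hat f_0-f_0|\le C(\delta+w^\sigma)$. Then (6) yields

$$|\hat q-q(x_0)|\le C(\delta+w^\sigma),$$

which proves both upper bounds for $R_{\rm run}$.

For binning, use $\hat M(x_0)$ computed from the retained indices, with $h$ replaced by $\max\{h,(d+1)w\}$. There are of order $h/w$ independent terms, each of variance $O(1/k)$. By Lemma 1 and $M-q=O(w^2)$, the root mean square error is $O(\delta_n+w^2)$. ∎

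### 3.2. The lower bounds of orders $\delta_n$, $w^2$ and $w^s$

We use the two-point method (Tsybakov (2009, Chapter 2)). If the observed laws under two models are within total variation distance $1/2$, the minimax error is at least a constant times the difference in $q(x_0)$.

Let $F_*$ be the uniform distribution function with $F_*(u)=p+2\lambda u$ for $|u|\le2$. Put $z=(x-x_0)/4$, $z_j=(x_j-x_0)/4$ and $a=w/8$. Then $z_{j+k}=z_j+2a$, and $W_i$ has centre $m_i=z_i+a-1/(8n)$ on the $z$ scale. All our models have the form

$$F_\theta(y|x)=F_*(y-z)+\theta G(z,y),\qquad0\le\theta\le1.$$

Each $G$ below contains a constant $\gamma>0$. It is taken small enough that the model belongs to $\mathcal F_s$ and has density in $[\lambda,3\lambda]$ on its support. If $G$ depends only on $y-z$, the model belongs to $\mathcal L_s$. The values of $q(x_0)$ at $\theta=0$ and $\theta=1$ differ by at least $c|G(0,0)|$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$.

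**The term $\delta_n$.** Take $G=\gamma h^s\chi(z/h)\chi(y)$ with $h=n^{-1/(2s+1)}$ for $\mathcal F_s$, and $G=\gamma n^{-1/2}\chi(y-z)$ for $\mathcal L_s$. The Kullback–Leibler divergence between the full samples is at most $C\gamma^2$. This gives the usual bound $c\delta_n$.

If $k<n^{3/4}$, then $w^2\le\delta_n$ and nothing remains to prove. Assume from now on that $k\ge n^{3/4}$. For a large constant $C_1$, put

$$\tau=C_1\Big(\frac{\log n}{k}\Big)^{1/2},\qquad \rho=C_1\frac{\log n}{kw}.$$

Since $w\sqrt k\ge n^{1/8}$, we have $\rho\le\tau=o(w)$. Let $N_i(y)$ count the $j\in W_i$ with $Y_j\le y$.

**The term $w^2$ for binning.** Take

$$G=\gamma\{(y-z)^2-a^2/3\}\chi(y-z). \tag{8}$$

For $|y-m_i|\le\tau$, direct summation gives

$$EN_i(y)=kp+2\lambda k(y-m_i)+O(\log n),\qquad \operatorname{Var}N_i(y)=kp(1-p)\{1+O(\tau+w^2)\},$$

and $\sum_{W_i}f(y|x_j)=2\lambda k\{1+O(\tau)\}$. By Hoeffding's inequality, $P(|\eta_i-m_i|>\tau)\le n^{-5}$.

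We use Platonov's local limit theorem, as stated in Pitman (1997). If $N$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $v^2$, and $\phi$ is the standard normal density, then

$$\sup_l\big|P(N=l)-v^{-1}\phi((l-\mu)/v)\big|\le Cv^{-2}.$$

The density of $\eta_i$ is $\sum_{W_i}f(y|x_j)P\{N_i^{-j}(y)=r-1\}$. On $|y-m_i|\le\tau$ it therefore differs by $O(\log n+w^2\sqrt k)$ from the normal density with mean $m_i$ and variance $p(1-p)/(4\lambda^2k)$. This normal law does not depend on $\theta$. Summing over at most $1/w$ independent bins, the total variation distance is at most

$$Cw^{-1}\tau(\log n+w^2\sqrt k)+o(1)=O\Big(\frac{(\log n)^{3/2}}{w\sqrt k}+w\sqrt{\log n}\Big)+o(1)\to0 .$$

Since $|G(0,0)|=\gamma a^2/3$, both lower bounds for $R_{\rm bin}$ follow.

**Two tools for the path.** Given the responses, mark each one independently with probability $\lambda/f_\theta(Y_j|x_j)$, and let $\omega_j$ indicate the mark. Then $P(\omega_j=1,\,Y_j\in dy)=\lambda\,dy$ on the support. For any function $T$ of the path with $|T|\le1$,

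$$\frac{d}{d\theta}E_\theta T=\lambda^{-1}E_\theta\Big\{T\sum_j\omega_j\,\partial_yG(z_j,Y_j)\Big\}. \tag{9}$$

If (9) tends to zero uniformly in $T$ and $\theta$, so does the total variation distance between the laws of the path.

Next, suppose that a random transformation of the marked sample preserves its law, and leaves the path unchanged when the original sample lies in an event $\mathcal E$. Let $S'$ and $T'$ be the transformed values of a statistic $S$ and of $T$. Since $E(TS)=E(T'S')$,

$$|E(TS)-E(TS')|\le2\sup|S|\,P(\mathcal E^c). \tag{10}$$

We apply this using the fact that $\eta_i$ is unchanged when observations in $W_i$ move but stay strictly on their own side of $\eta_i$.

**The term $w^s$ for the path.** Take $G=\gamma w^s\chi_1(z/a)\chi_2(y/a)$. Here $\chi_1,\chi_2$ are smooth, supported in $[-1/4,1/4]$ and equal to one at zero, and $\int\chi_1=0$. By Hoeffding's inequality, with probability at least $1-n^{-5}$ all $i$ satisfy $|\eta_i-m_i|\le a/4$.

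Let $I=\{j:|z_j|\le a/4\}$ and $J=\{j\in I:\omega_j=1,\ |Y_j|\le a/4\}$. A window containing some but not all of $I$ has an end in $I$. On the event above, its quantile satisfies $|\eta_i|>a/4$. A random permutation of the values indexed by $J$ therefore leaves the path unchanged. By (10), at a cost $o(1)$, the sum in (9) may be replaced by

$$\gamma w^sa^{-1}|J|^{-1}\sum_{j\in J}\chi_1(z_j/a)\sum_{j\in J}\chi_2'(Y_j/a),$$

read as zero if $J$ is empty. Given $J$, the second sum has mean zero and variance $O(|J|)$. The first has second moment $O(kw)$, since $\sum_I\chi_1(z_j/a)=O(1)$. Also $|J|\ge ckw$ except with probability $e^{-ckw}$.

Thus (9) is $O(w^{s-1})+o(1)$, and $R_{\rm run}(\mathcal F_s)\ge cw^s$. ∎

### 3.3. The lower bound of order $w^4$

The following lemma completes both theorems.

**Lemma 3.** *Let $n^{3/4}\le k=o(n/\log n)$, and take*

$$G(z,y)=\Psi'(y-z),\qquad\Psi(u)=\gamma u(u^2-a^2)^2\chi(u).$$

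*Then $G(0,0)=\gamma a^4$, while the laws of the path under $\theta=0$ and $\theta=1$ are within total variation distance $Cw\log n$.*

**Proof.** We bound (9) uniformly in $\theta$. The key property is $\Psi(\pm a)=\Psi'(\pm a)=0$. To avoid end effects, extend the independent sequence $Y_j=z_j+\epsilon_j$ to all integers, and the path to $-n\le i\le2n$. The function $T$ still depends only on the original path.

*Step 1. The path is nearly increasing.* Let $\mathcal E$ be the event that

$$|\eta_i-m_i|\le\tau\ \text{ for all }i,\qquad\eta_{i'}\ge\eta_i-\rho\ \text{ for all }i<i'. \tag{11}$$

We claim that $P(\mathcal E^c)\le n^{-5}$. Since $\Psi(\pm a)=0$, we have $EN_i(m_i)=kp+O(1)$. Hoeffding's inequality gives the first condition, and that condition implies the second when $i'-i\ge k$.

Suppose that the first holds and the second fails with $t=i'-i<k$. Then some $y\in(\rho/2)\mathbb Z$ with $|y-m_i|\le\tau$ has

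$$X:=N_i(y+\rho/2)-N_{i'}(y)<0.$$

For fixed $i,i',y$, this is a sum of independent variables in $[-1,1]$. It has $EX\ge c(k\rho+tw)$ and $\operatorname{Var}X\le C(k\rho+t)\le CEX/w$. Bernstein's inequality gives $P(X<0)\le e^{-cwk\rho}$. A union bound proves the claim for large $C_1$.

*Step 2. Localization.* Choose a smooth $\kappa$, supported in $[-2,1/4]$, with $\kappa(v)+\kappa(-v)=1$ for $|v|\le3/2$. Choose a smooth even $\vartheta$, supported in $[-1,1]$, whose integer translates sum to one. With $u=y-z$, split $\Psi(u)$ into the outer piece

$$\Psi_o(u)=\Psi(u)\{1-\kappa(u/a)-\kappa(-u/a)\}$$

and the pieces

$$\Phi(z,y)=\Psi(u)\,\kappa(\pm u/a)\,\vartheta\{8(y-y_*)/a\},\qquad y_*\in(a/8)\mathbb Z.$$

Call these entry pieces for the plus sign and exit pieces for the minus sign. Since $\partial_yG=-\partial_z\partial_y\Psi(y-z)$, the sum in (9) splits accordingly.

The function $\Psi_o''$ is bounded, is supported on $[-1,-3a/2]\cup[3a/2,1]$, and has integral zero on each interval. On $\mathcal E$, windows containing $j$ satisfy $|\eta_i-z_j|<3a/2$. Redrawing a marked error uniformly within either interval thus leaves the path unchanged. By (10), the outer piece contributes $O(n^{-4})$.

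Only $O(1/w)$ other pieces involve an index in $\{1,\dots,n\}$. For each, put

$$G_j(y)=-\partial_z\Phi(z_j,y),\qquad g_j=G_j',\qquad S=\sum_j\omega_jg_j(Y_j).$$

We may sum over all integers $j$, because the added terms have mean zero and are independent of $T$. It suffices to prove

$$|E(TS)|\le Cw^2\log n. \tag{12}$$

The reflection $(z,y)\mapsto(-z,-y)$ reverses the index order and replaces $r$ by $k+1-r$. It preserves (11) and turns an exit piece into an entry piece, up to sign. The argument below does not use the value of $r$, so we treat an entry piece only.

Put $V=[y_-,y_+]=[y_*-a/4,\,y_*+a/4]$, and

$$I=\{j:-3a/8\le z_j-y_*\le17a/8\},\qquad J=\{j\in I:\omega_j=1,\ Y_j\in V\}.$$

Then $|I|\le Ck$ and $S=\sum_Jg_j(Y_j)$. Define

$$H_j=\max_{-n\le i\le j-k}\eta_i .$$

This is nondecreasing in $j$ and depends only on observations before $j$. On $\mathcal E$, for $j\in I$,

$$|H_j-z_j+a|\le2\tau,\qquad\eta_i>y_+\ \text{ for all }i>j. \tag{13}$$

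Derivatives of $\Phi$ of order $l\le3$ are $O(w^{5-l})$. Both $\Phi$ and its gradient vanish on the line $y=z-a$. Hence

$$|\nabla\Phi|\le Cw^3\tau,\quad|\Phi|\le Cw^4\tau\qquad\text{when }|y-z+a|\le3\tau. \tag{14}$$

The averages of $g_j$ over the parts of $V$ below and above $y$ are

$$g_j^-(y)=\frac{G_j(y)}{y-y_-},\qquad g_j^+(y)=-\frac{G_j(y)}{y_+-y}.$$

Both are taken to be zero when $|y-y_*|>a/8$. Elsewhere their denominators are at least $a/8$.

*Step 3. Observations that enter below or near the path.* The terms of $S$ with $H_j-\rho\le Y_j\le H_j$ have total expected absolute value at most $Ck\rho w^3=O(w^2\log n)$.

If $j\in J$ and $Y_j<H_j-\rho$, redraw $Y_j$ uniformly on $V\cap(-\infty,H_j-\rho)$. This preserves the law, and on $\mathcal E$ it preserves the path. Applying (10) separately for each $j$ gives

$$E(TS)=E(TQ)+E(TS^*)+O(w^2\log n),$$

where

$$Q=\sum_{j\in J}\big[1\{Y_j<H_j-\rho\}g_j^-(H_j-\rho)+1\{Y_j>H_j\}g_j^+(H_j)\big],$$

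$$S^*=\sum_{j\in J}1\{Y_j>H_j\}\{g_j(Y_j)-g_j^+(H_j)\}.$$

Regard $Q$ as a sum over $j\in I$. Given the earlier observations and marks, its $j$th term has mean

$$\lambda\{G_j(H_j-\rho)-G_j(H_j)\}=O(w^3\rho).$$

By (13) and (14), its second moment is $O(w^5\tau^2+n^{-5})$. Orthogonality of martingale differences gives

$$E|Q|\le C\{kw^3\rho+(kw^5\tau^2)^{1/2}+n^{-2}\}\le Cw^2\log n.$$

*Step 4. Observations that enter above the path.* We now use the level $y$ as the time variable. Condition on $J$ and on the responses outside $J$. The remaining responses are independent and uniform on $V$. In the filtration generated by their indicators $1\{Y_j\le v\}$, $v\le y$, the processes

$$\mathcal M_j(y)=1\{Y_j\le y\}-\int_{y_-}^{y\wedge Y_j}\frac{dv}{y_+-v},\qquad j\in J,$$

are orthogonal martingales whose predictable variations are the subtracted integrals (Andersen, Borgan, Gill and Keiding (1993, Chapter II)). Since $\{\eta_i\le y\}=\{N_i(y)\ge r\}$, the process $1\{H_j<y\}$ is predictable.

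Put $\tilde g_j=g_j-g_j^+$. This is the passage from a density score to a hazard score, as in Efron and Johnstone (1990). Since $(g_j^+)'=-\tilde g_j/(y_+-y)$,

$$S^*=\sum_{j\in J}\int_V1\{H_j<y\}\,\tilde g_j(y)\,d\mathcal M_j(y).$$

Let $K(y)=\{j\in J:H_j<y\le Y_j\}$. Put $\Sigma(y)=\sum_{K(y)}\tilde g_j(y)$ and $\bar g(y)=\Sigma(y)/|K(y)|$, with $0/0=0$. Write $S^*=S_1+S_2$, where $S_1$ has $\bar g$ in place of $\tilde g_j$.

In $S_2$ the compensators cancel, leaving

$$S_2=\sum_{\substack{j,l\in J\\ j<l}}1\{H_l<y_{jl}\}\operatorname{sign}(Y_l-Y_j)\,\frac{\tilde g_j(y_{jl})-\tilde g_l(y_{jl})}{|K(y_{jl})|},\qquad y_{jl}=Y_j\wedge Y_l .$$

Exchange $Y_j$ and $Y_l$ on the event $\mathcal E\cap\{j,l\in J,\ H_l<y_{jl}\}$. A window containing $j$ but not $l$ has $i\le l-k$, so $\eta_i\le H_l$ lies below both values. A window containing $l$ but not $j$ has $i>j$, so by (13) its quantile lies above both values.

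The path is therefore unchanged, and with it the event itself, $T$ and $K(y_{jl})$. The exchange preserves probability and reverses the sign of the summand. Thus $E(TS_21_{\mathcal E})=0$, and $E(TS_2)=O(n^{-4})$.

For $S_1$, the martingale isometry gives

$$ES_1^2=E\int_{|y-y_*|\le a/8}\frac{\Sigma(y)^2}{|K(y)|\,(y_+-y)}\,dy. \tag{15}$$

Fix $y$ in this range. On $\mathcal E$, the set $K(y)$ contains every $j\in J$ with $z_j\le y_*$ and $Y_j>y_*+a/8$. Their number is binomial with mean of order $kw$. So $|K(y)|\ge ckw$ outside an event of probability $O(n^{-5})$.

On $\mathcal E$, the set $\{j\in I:H_j<y\}$ is an initial segment of $I$. By (13), its last index $l$ satisfies $|y-z_l+a|\le3\tau$. Hence

$$\Sigma(y)=\sum_{j\in I,\ j\le l}\tilde g_j(y)\,1\{j\in J,\ Y_j\ge y\}.$$

Unconditionally, these indicators are independent with common mean $\lambda(y_+-y)=O(w)$. By Doob's inequality, the largest centred partial sum has second moment $O(kw^7)$.

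For the means, note that $\tilde g_j(y)$ is the value at $z_j$ of $-\partial_z\{\partial_yΦ+\Phi/(y_+-y)\}$. Comparing the sum with an integral and using (14),

$$\sum_{j\in I,\ j\le l}\tilde g_j(y)=-4n\Big\{\partial_y\Phi+\frac{\Phi}{y_+-y}\Big\}(z_l,y)+O(w^3)=O(nw^3\tau).$$

Therefore

$$E\{\Sigma(y)^21_{\mathcal E}\}\le C(kw^7+k^2w^6\tau^2)\le Ckw^6\log n .$$

We always have $\Sigma^2/|K|\le Cn$, so the exceptional events contribute $O(n^{-4})$ to (15). Consequently $ES_1^2\le Cw^5\log n$.

This proves (12). Summing over the $O(1/w)$ pieces and integrating (9) over $\theta$ proves the lemma, and with it Theorems 1 and 2. ∎

**Remark 1.** The second step must be nonlinear to gain from overlap. The two straight-line models given by (8) have the same function $M$. By Lemma 1(iv), any weighted sum of the $\bar\eta_i$, with nonrandom weights of bounded absolute sum, has the same mean under both up to $O(1/k)$. For $k\ge n^{3/4}$, its bias under one of them is at least $cw^2$. This covers local polynomial smoothing of any fixed degree. In particular, the freedom from $k$ in Yu (1999, Remark 3) requires an upper limit on $k$.

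**Remark 2.** The two models of Lemma 3 share the functions $M$, $\alpha$ and $\beta$. The lemma shows that no other feature of the path separates them. The error of Simpson's rule is thus a limit on all second steps.

## 4. Window Selection and a Comparison

The bound $c\delta_n$ in Section 3.2 holds even when the raw data are available. So the first step costs nothing in rate exactly when the grouping term is $O(\delta_n)$. Table 1 gives the resulting limits on $k$, within the range covered by the theorems.

Table 1. Largest order of $k$ that retains the raw-data rate.

| class | raw-data rate | binning | HRY rule |
|---|---|---|---|
| $\mathcal F_2$ | $n^{-2/5}$ | $n^{4/5}$ | $n^{4/5}$ |
| $\mathcal F_3$ | $n^{-3/7}$ | $n^{11/14}$ | $n^{6/7}$ |
| $\mathcal F_4$ | $n^{-4/9}$ | $n^{7/9}$ | $n^{8/9}$ |
| $\mathcal F_s$, $s\ge4$ | $n^{-s/(2s+1)}$ | $n^{1-s/(4s+2)}$ | $n^{1-s/(8s+4)}$ |
| $\mathcal L_s$, $s\ge4$ | $n^{-1/2}$ | $n^{3/4}$ | $n^{7/8}$ |

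With two derivatives the schemes have the same minimax rate. With any more, the HRY rule tolerates wider windows. If only the local linear accuracy $n^{-2/5}$ is wanted and $s\ge4$, the limits are $n^{4/5}$ for binning and $n^{9/10}$ for the HRY rule.

These results concern orders of magnitude at an interior point, with $s$, $\lambda$ and $L$ known. We have not treated random designs or exact constants, and we make no claim about the performance of (5) in small samples.
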